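# The Memory Spectrum of Automatic Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long term memory of a learner is measured here as a function of the length $n$ of the longest datum seen so far. Jain, Kuek, Martin and Stephan found automatic families with optimal memory $\Theta(n^k)$ for each positive integer $k$, and proved that exponential memory suffices for every learnable automatic family. The present work shows that the possible bounds are far more varied. Every nondecreasing constructible function $f(n)\ge n$ with $f(2n)=O(f(n))$ is, up to a constant factor, the optimal memory of an automatic family of finite languages. The optimal learner is recursive, and it is a finite transducer under a further growth condition, satisfied for example when $f(n)\ge n^3$ or $f(n)=\Theta(n^\alpha)$. Optimal memory $2^{\Theta(n^\alpha)}$ occurs for every polynomial time computable $\alpha\in(0,1]$. For transduced learners of automatic families of finite languages, the finite memory exponents $\alpha\ge1$ are exactly the upper limits of recursive sequences of rationals, and learnability with polynomial memory is $\Sigma^0_2$-complete, as is learnability with linear memory. All lower bounds apply also to nonrecursive learners.

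## 1 Introduction

In Gold's model of inductive inference [11], a learner receives the members of an unknown language in arbitrary order and has to converge to an index of that language. Freivalds, Kinber and Smith [8] and Kinber and Stephan [14] studied how much such a learner must remember about the data it has received.

Automatic families are a natural setting for this question. In such a family, a single finite automaton reads an index and a word synchronously and decides whether the word belongs to the indexed language. Jain, Luo and Stephan [13] showed that their learnability is governed by Angluin's tell-tale condition [1]. For automatic families this condition is first-order expressible and hence decidable.

Jain, Kuek, Martin and Stephan [12] investigated learners whose updates are computed by finite transducers. They proved that every learnable automatic family has such a learner with exponential memory, and that for each integer $k\ge1$ some automatic family has optimal memory $\Theta(n^k)$. Their lower bounds count the words of length at most $n$ in a regular set. Such counts are exponential or of the order of a polynomial, and one can decide which case applies [21]. The same dichotomy holds for much more general counting problems defined by automata [9]. It is therefore natural to ask whether the hierarchy of [12] lists all superlinear possibilities, and whether the position of a given family in it can be computed.

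Both answers are negative. The following table lists optimal memory bounds which are realised by automatic families of finite languages. A function is called *constructible* if, in binary notation, one algorithm computes it in polynomial time and linear space.

| Optimal memory | Assumptions | Optimal learner |
|---|---|---|
| $\Theta(f(n))$ | $f$ nondecreasing and constructible, $f(n)\ge n$, $f(2n)=O(f(n))$ | recursive; transduced under condition (2) of Theorem 6 |
| $2^{\Theta(g(n))}$ | $g$ nondecreasing and constructible, $g(n)/\log n\to\infty$, $g(n^2)=O(g(n))$ | transduced |
| $2^{\Theta(n^\alpha)}$ | $\alpha\in(0,1]$ polynomial time computable | transduced |

Thus each of $\Theta(n\log n)$, $\Theta(n^{\sqrt2})$, $n^{\Theta(\log\log n)}$ and $2^{\Theta(\sqrt n)}$ is attained by a transducer on some automatic family and cannot be improved by any learner. For families of finite languages, the possible exponents of polynomial memory are determined completely, and membership in each polynomial level of the hierarchy is shown to be undecidable.

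The proofs connect memory with zero-sum games in which two players simultaneously write a word and a finite automaton names the winner. Each such game gives an automatic family whose optimal memory is, up to polynomial factors, the reciprocal of the value of the game. An additional device removes these factors in the polynomial range. Games are then constructed whose value can be small only if the board contains a correct computation and is as long as that computation prescribes.

Several ingredients come from earlier work. Comparing two numbers through a competition between rare events is due to Freivalds [7], and Condon and Lipton [5] applied it to computations; see Rote [19] for an exposition. The error reduction used here is related to that of Gimbert and Oualhadj [10]. The greedy construction of hitting sets is classical [17]. Proposition 2 is in the spirit of streaming lower bounds that use fooling sets [3] or recurrent states [16]. The balancing of block lengths in Proposition 8 resembles the constructions of fractional growth exponents for distance automata and max-plus automata [20,4].

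Bounded memory has recently been studied for generation and identification in the limit by Kleinberg, Mehrotra, Saberi and Velegkas [15], who restrict access to past examples and guesses, and by Flammarion, Pabbaraju, Papazov, Stouras and Svensson [6], who bound the space in terms of the size of a target automaton. These measures differ from the one considered here.

## 2 Plan of the paper

Section 3 fixes the notation. Section 4 introduces automatic games and their families. Propositions 3 and 4 bound the memory for these families from below and from above. Section 5 constructs the games that check computations; Proposition 5 collects their properties.

Section 6 proves Theorem 6 on the polynomial range. Section 7 proves Theorems 7 and 9 on superpolynomial memory. Section 8 contains the undecidability result, Theorem 10, and the characterisation of the exponents, Theorem 11. Section 9 states open problems.

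## 3 Preliminaries

Logarithms are to base 2 unless stated otherwise. A bound $\Omega(f(n))$ holds for all sufficiently large $n$.

### 3.1 Automatic Relations and Transducers

The convolution $conv(x_1,\dots,x_k)$ writes the words $x_1,\dots,x_k$ on parallel tracks and pads the shorter ones. A relation is *automatic* if the convolutions of its tuples form a regular set. Relations between words of equal length that are definable in monadic second-order logic over the positions are automatic, and the automaton can be computed from the definition [2]. A family $\{L_e:e\in I\}$ is *automatic* if $I$ is regular and the relation $x\in L_e$ is automatic.

A *transducer* is a nondeterministic finite automaton that moves along each of its input and output words from left to right, at independent speeds. A function is *transduced* if a transducer recognises its graph. The following standard facts will be used; see [12] for background.

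- Automatic functions are transduced.
- So are the functions computed by deterministic finite automata with one-way input heads that detect the ends of the inputs.
- Transduced functions are closed under case distinctions on the first letters of the inputs, and under applying a transduced function of one argument to an output.

### 3.2 Learning Theory

A *text* for $L$ is an infinite sequence of words and pause symbols in which exactly the words of $L$ occur. A *learner* has an initial memory and a total update function. In each cycle, this function maps the old memory and the current datum to a new memory and a hypothesis. The memory is a word over a finite alphabet. The hypothesis is an index or the symbol ?. The learner *learns* a family if, on every text for every member $L$, its hypotheses converge to an index of $L$.

A learner is *recursive* or *transduced* if its update function is. The learners constructed below use the given family as hypothesis space, and so do the learners in the decision problems of Section 8. The lower bounds hold for every hypothesis space and every update function.

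The *memory* $\mu(n)$ of a learner is the supremum of the lengths of its memory contents after finite sequences of data of length at most $n$. A family has *optimal memory* $\Theta(f)$ if some learner for it has memory $O(f)$ and every learner for it has memory $\Omega(f)$. Optimal memory $2^{\Theta(g)}$ is defined in the same way. For transduced learners, memory $O(n)$ is equivalent to the word-size memory of [12], since one may enlarge the memory alphabet.

## 4 Automatic Games and Their Families

**Definition 1.** An *automatic game* has a regular set of nonempty words, called *boards*. For each board $w$ it specifies the following.

- There are nonempty sets $X_w$ and $E_w$ of words of length $|w|$, the moves of the *seeker* and of the *hider*.
- There is a relation "$x$ beats $e$" between $X_w$ and $E_w$. Every $e$ is beaten by some $x$.
- There is a possibly empty collection of pairwise disjoint nonempty sets of positions of $w$, called *rulers*.

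All these relations are automatic, with $w$ as an additional argument and with sets of positions written as binary tracks. Some board letters may be declared *fillers*. Every move has a fixed blank symbol at the positions of fillers. The other positions are *active*, and every board has at least one.

Let $m(w)$ be the number of active positions. Let $r(w)$ be the least size of a ruler, or $\infty$ if there is none. Let $v(w)>0$ be the *value* of $w$, that is, the probability that the seeker beats the hider when both move simultaneously using optimal mixed strategies.

Two ways of combining games will be used. If the seeker chooses one of several games and the hider moves in all of them, then the value is the maximum of the values. If several games are played at once and the winner is determined by a rule that is monotone in the seeker's wins, then the value is the probability of satisfying the rule when the games are won independently with probabilities equal to their values. For the latter statement, let either player use optimal strategies independently in the components. Against any fixed move of the opponent the outcomes are then independent, and monotonicity gives the required inequality.

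Call $H\subseteq X_w$ a *hitting set* if every $e\in E_w$ is beaten by a member of $H$. The seeker may play uniformly on $H$, so every hitting set has at least $1/v(w)$ members. Conversely, for each nonempty subset of $E_w$, some move beats at least a fraction $v(w)$ of it. Repeatedly choosing the first move that beats the largest number of remaining $e$ therefore gives a hitting set $H_w$ with

$$|H_w|\le 1+\frac{\ln|E_w|}{v(w)}=O\!\left(\frac{m(w)}{v(w)}\right). \tag{1}$$

Fix a game $G$, an integer $d\ge1$ and a finite alphabet $Y$. Let $w$ be a board of length $n$.

- An *item* is either a move in $X_w$ or a pair $(R,p)$, where $R$ is a ruler and $p$ is a nondecreasing $d$-tuple of positions in $R$.
- A *query* $u$ consists of a move $e\in E_w$ and one such tuple $p_R$ for each ruler $R$.
- For this query, $\Delta_u$ consists of the moves that beat $e$ and of all the pairs $(R,p_R)$.

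The rulers are disjoint, so items and queries can be written as words of length $n$ on a fixed number of tracks. The first letter indicates whether the word is a move, a pair or a query. The *copies* of an item or query $z$ are the words $conv(w,z,y)$ with $y\in Y^n$.

The language $L_{conv(w,u,1)}$ consists of all copies of $u$ and all copies of all items. The language $L_{conv(w,u,0)}$ is obtained from it by removing the copies of the items in $\Delta_u$. These two languages differ, since $\Delta_u\neq\emptyset$. As $w$ and $u$ vary, they form an automatic family $\mathcal L(G,d)$ of finite languages. The alphabet $Y$ will be chosen in Proposition 4.

The query may arrive after all items. A learner must then have retained enough to tell whether the items in $\Delta_u$ were present. The next two propositions show that it can do little better than to keep track of a hitting set or of all pairs for one ruler.

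**Proposition 2.** *Consider a deterministic automaton over a nonempty alphabet $X$ with at most $2^t$ states, where $t\ge1$ is an integer. From each state there are two words $\sigma_0,\sigma_1$ leading to the same state such that $\sigma_1$ contains every letter of $X$ and $\sigma_0$ contains at most $t(1+\log|X|)$ different letters.*

**Proof.** Fix a state $q$ and a nonempty set $Z\subseteq X$. For each word $\beta\in Z^t$, the states reached from $q$ by the powers of $\beta$ eventually repeat. Choose one of them, $q_\beta$, to which a positive power of $\beta$ returns.

Some state $p$ equals $q_\beta$ for at least $|Z|^t/2^t$ words $\beta$. If $C$ is the set of letters occurring in these words, then $|C|^t\ge|Z|^t/2^t$. Hence $|C|\ge|Z|/2$.

One can go from $q$ to $p$ by a power of a single such $\beta$, which uses at most $t$ different letters. One can also follow this path and then traverse the loops at $p$ belonging to all these $\beta$. The second word also ends in $p$ and contains all of $C$.

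Start with $Z=X$ and repeat the construction from $p$ with $Z\setminus C$. After at most $1+\log|X|$ rounds no letter remains. Concatenating the first words of the rounds gives $\sigma_0$, and concatenating the second words gives $\sigma_1$. □

**Proposition 3.** *For every learner of $\mathcal L(G,d)$ with memory $\mu$ there is a constant $c>0$ such that all boards $w$ satisfy*

$$\mu(|w|)+1\ \ge\ c\cdot\min\left\{r(w)^d,\ \frac1{m(w)\,v(w)}\right\}.$$

**Proof.** Fix $w$ and assume that $\mu(|w|)$ is finite. To *present an item* means to present all its copies in a fixed order. The memory contents reachable by presenting items form a deterministic automaton with at most $2^t$ states, where $t=O(\mu(|w|)+1)$ is a positive integer. Since $1+\log|X_w|=O(m(w))$, it suffices to derive a contradiction from

$$t<r(w)^d/d!\qquad\text{and}\qquad t(1+\log|X_w|)<1/v(w).$$

Apply Proposition 2 to the initial memory and the alphabet $X_w$. The moves occurring in $\sigma_0$ are too few to form a hitting set. Choose an $e$ that none of them beats.

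Now treat the rulers one after another. A ruler $R$ has $\binom{|R|+d-1}{d}>t$ pairs. So two different sets of these pairs, each presented in a fixed order, lead from the current common memory to the same new memory. Choose $(R,p_R)$ in one set but not in the other. Append the set containing it to $\sigma_1$ and the other set to $\sigma_0$.

The choices made define a query $u$. The sequence $\sigma_1$ contains all of $\Delta_u$, the sequence $\sigma_0$ contains nothing from $\Delta_u$, and both lead to the same memory. Continue both with the same text for $L_{conv(w,u,0)}$. This gives texts for $L_{conv(w,u,1)}$ and $L_{conv(w,u,0)}$, and the learner outputs the same hypotheses on their common continuation. It cannot learn both languages. □

**Proposition 4.** *From $G$ and $d$ one can compute an alphabet $Y$ such that $\mathcal L(G,d)$ has a recursive learner with memory $O(U_1(n))$ and a transduced learner with memory $O(U_3(n))$, where*

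$$U_\nu(n)=n+1+\max_{|w|\le n}\ \min\left\{r(w)^d,\ \frac{m(w)^\nu}{v(w)}\right\}$$

*and the maximum over no boards is $0$.*

**Proof.** Both $H_w$ and the set of pairs for any one ruler meet every $\Delta_u$. The recursive learner reads $w$ from the first datum and watches the smallest of these sets. It stores $w$, one bit for each watched item, and the query $u$ when it arrives. From then on it conjectures $conv(w,u,1)$ if a watched item in $\Delta_u$ has been seen, and $conv(w,u,0)$ otherwise. The watched set is recomputed from $w$ in each cycle. The memory bound follows from (1).

A transducer cannot do these computations in one cycle. However, it can disregard its input for a long time, since each item has many copies. The transduced learner has five stages, indicated by the first letter of its memory. It outputs ? until the last stage. Write $m=m(w)$ and $r=r(w)$.

*Stage 1.* Wait for the first datum and store its board track $w$.

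*Stage 2.* Disregard the input and simulate a Turing machine, one step per cycle. The machine runs the greedy construction of $H_w$, storing only the $m$ active symbols of each chosen move. If the construction ends with $|H_w|m^2\le r^d$, it prepares Layout I below. As soon as this inequality is bound to fail, it abandons the construction and prepares Layout II for a smallest ruler $R$. The layouts have length $O(|w|+|H_w|m^2)$ and $O(|w|+r^d)$, respectively. By (1), the space used is $O(|w|+\min\{r^d,m^3/v(w)\})$.

*Stage 3.* Record the watched items until a copy of a query arrives.

Layout I watches $H_w$. It contains $w$, a table and two buffers. The table has $t=|H_w|$ entries, each consisting of a move of $m$ symbols and a flag. Each buffer has $t(m+1)$ slots of $m$ symbols, initially filled with a special empty symbol. One buffer receives data while the other is examined. The table has one cursor. Each slot of the examined buffer has its own cursor, which carries an agreement bit, initially true. A cycle consists of two operations.

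1. If the datum is a copy of a move, its active symbols are written into the first free slot of the receiving buffer. The transducer reads the slot and the datum together and skips the fillers in the datum.
2. If the table cursor is on a symbol of a move, each slot cursor clears its agreement bit unless it is on the same symbol, and all cursors advance. If the table cursor is on a flag, the flag is set in case some agreement bit is still true. The slot cursors and their bits are then reset, and the table cursor moves to the next entry. After the last entry the examined buffer is emptied, the buffers exchange roles and the table cursor returns to the start.

The first operation is deterministic and one-way. The second preserves length and needs, apart from local information, only boundedly many regular properties of the memory. It is therefore automatic. A pass through the table takes $t(m+1)$ cycles, so the receiving buffer does not overflow. A member of $H_w$ has arrived during this stage if and only if it is flagged or occurs in a buffer.

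Layout II watches the pairs for $R$. It contains $w$ with the first position of $R$ marked, followed by a $d$-dimensional array of $r^d$ flags, written with $d$ kinds of separators. Number the positions of $R$ from $0$ to $r-1$. The pair $(R,(p_1,\dots,p_d))$ is recorded at the address $(p_1,p_2-p_1,\dots,p_d-p_{d-1})$.

Given a copy of a pair, the transducer first reads the datum together with $w$ up to the mark and checks that the ruler of the datum starts there. As rulers are disjoint, this identifies $R$. It then moves to the array. Each time the datum advances to the next position of $R$, it passes over one subarray of the current dimension. Each time it reaches the next $p_i$, it descends one dimension. It sets the flag found in this way. This procedure is deterministic and one-way.

*Stage 4.* Append the query to the memory. Disregard the input and simulate a Turing machine that finds a watched item $z\in\Delta_u$ and a bit $i$ telling whether $z$ has been recorded. The machine replaces the memory by $conv(w,u,z,i)$. It needs space linear and time polynomial in the length of the memory.

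*Stage 5.* Set $i=1$ whenever a copy of $z$ arrives, and conjecture $conv(w,u,i)$. This update is automatic.

All operations can be made total. In Stage 3, ill-formed data are dropped or cut to the slot length, so the length of the memory never changes. The simulated machines stop permanently if $w$ is not a board or the appended word is not a query for $w$. Thus the memory bound holds on all input sequences.

On a text for a member of the family, the number of data disregarded in Stages 1, 2 and 4 and at the changes of stage is less than $c^{|w|}$. Here $c$ can be computed from $G$ and $d$, and it does not depend on $Y$, since the track $y$ is never stored. Choose $|Y|\ge c$. Then a copy of the query arrives after Stage 2, so Stage 5 is reached. If the copies of $z$ belong to the target, then at least one of them arrives during Stage 3 or Stage 5. Otherwise none arrives. In both cases $i$ converges to the correct value. □

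From now on, $\mathcal L(G,d)$ is formed with this alphabet $Y$.

## 5 Games that Check Computations

Let $B=64$. A *specification* is a deterministic one-tape Turing machine $P$ with the following behaviour. Started on $j$ blank cells between two end markers, it stays between the markers and halts in time polynomial in $j$. If it accepts, it leaves a first kind of mark on $\lambda(j)$ cells and a second kind on $\varphi(j)$ cells, where

$$2\le\lambda(j)\le j\qquad\text{and}\qquad 1\le\varphi(j)\le j.$$

A cell may carry both marks. Let $J$ be the set of accepted $j$. By enlarging the tape alphabet, such a machine can carry out any computation that takes space $O(j)$ and time polynomial in $j$.

In the following result, $\lambda$ limits the size of the rulers and $\varphi$ prescribes how long a board of small value must be.

**Proposition 5.** *From a specification $P$ and integers $A\ge2$ and $h\ge0$ one can compute an automatic game in which every board has a ruler and the following statements hold.*

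(a) *Every board satisfies $m(w)\le|w|/r(w)^h$.*

(b) *For every board with $v(w)<1/2$ there is a $j\in J$ such that $r(w)<B^{\lambda(j)}$ and*
$$v(w)\ge\exp\left(-\frac{2|w|}{r(w)^{8+h}A^{\varphi(j)}}\right).$$

(c) *Let $j\in J$, let $\rho=B^{\lambda(j)-1}$ and let $k$ be an integer with $1\le k\le\rho$. Then some board satisfies $r(w)=\rho$, $v(w)\le2^{-k}$ and*
$$|w|=O\big(k\,B^{8j}\rho^hA^{\varphi(j)}\big),$$
*where the constant does not depend on $j$ and $k$.*

**Proof.** Boards are built in a fixed number of layers, each with its own separators. All winning conditions below are monadic second-order properties of the board and the two moves, so the games are automatic.

*Step 1: trials.* Write a configuration of $P$ as the tape content including both end markers, with the state attached to the scanned cell. A *row* is a word $conv(c,c')$, where the configuration $c'$ is the successor of $c$. The rows form a regular set.

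A *trial* consists of a nonempty block of letters, whose positions form a ruler, and a nonempty sequence of rows. The first track of the first row is an initial configuration. The second track of the last row is an accepting configuration; let $\lambda$ be the number of marks of the first kind in it. The trials form a regular set.

A trial is *genuine* if the second track of each row equals the first track of the next row and the ruler has fewer than $B^\lambda$ positions. A genuine trial contains the actual computation of $P$ on some $j\in J$.

On a trial, each player writes three digits from $\{1,\dots,B\}$ at every position of every row, writes one further bit, and selects one position of the ruler. The seeker also names a *challenge* of one of the following two types. It defines an event $S$, which favours the seeker, and an event $F$, which favours the hider.

- *Size challenge.* The event $S$ is that the players' first digits agree on all $\lambda$ marked cells of the last row. The event $F$ is that the players select the same position of the ruler.
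- *Discrepancy challenge.* The seeker marks position $i$ of a row and position $i'$ of the next row, counted from $1$. The second track at the former must differ from the first track at the latter. The event $S$ is that the first digits agree on the first $i$ positions of the former row and on the first $i'$ positions of the latter. The event $F$ is that the further bits agree and that both the second and the third digits agree throughout at least one of these two prefixes.

Fix a challenge and a move of one player, and let the other player choose all digits, bits and ruler positions uniformly and independently. For a size challenge with ruler $R$,

$$\Pr S=B^{-\lambda},\qquad \Pr F=1/|R|.$$

For a discrepancy challenge,

$$\Pr S=B^{-i-i'},\qquad \tfrac12B^{-2\min(i,i')}\le\Pr F\le B^{-2\min(i,i')}.$$

Because of the end markers, two different configurations differ at a common position. Hence a trial that is not genuine has either $|R|\ge B^\lambda$ or a discrepancy challenge with $i=i'$. In both cases some challenge satisfies $\Pr S\ge\Pr F$.

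For $j\in J$, the *standard trial* is the genuine trial for $j$ whose ruler has $\rho=B^{\lambda(j)-1}$ positions. Its length is $O(B^j)$. Each of its discrepancy challenges has $i\neq i'$. Thus all its challenges satisfy

$$\Pr F\ge32\Pr S\qquad\text{and}\qquad\Pr F\ge\tfrac12B^{-2j-4}.$$

*Step 2: races.* A *race* is a nonempty sequence of trials. The hider wins if, in the first trial where $S$ or $F$ occurs, only $F$ occurs. In all other cases, including the case that no event occurs, the seeker wins.

When the challenges are fixed and one player randomises as above, different trials are independent. Let $S_t,F_t$ be the events of the $t$-th trial, and let $\pi_t$ be the probability that no event occurs before it.

If no trial is genuine, the seeker chooses challenges with $\Pr S_t\ge\Pr F_t$ and randomises. Then

$$\Pr[\text{hider wins}]\le\sum_t\pi_t\Pr F_t\le\sum_t\pi_t\Pr S_t\le\Pr[\text{seeker wins}].$$

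So the value is at least $1/2$.

The *standard race* consists of $8B^{2j+4}$ standard trials and has length $O(B^{3j})$. Let the hider randomise. Since $\sum_t\pi_t\Pr F_t\le1$, every move of the seeker wins with probability at most

$$\sum_t\pi_t\Pr S_t+\prod_t(1-\Pr F_t)\le\frac1{32}+\exp(-4)\le\frac1{16}.$$

*Step 3: tests.* A *vote* over a game is played on a nonempty sequence of groups, each a nonempty sequence of boards of that game. The seeker wins by winning all boards in some group, or by winning at least one board in every group. This rule is monotone.

If all boards have value at least $1/2$, then so has the vote. By monotonicity it suffices to consider independent fair outcomes. If the seeker loses the vote, then some group is entirely lost, so reversing all outcomes gives a win. At least half of the outcome patterns are therefore wins.

If there are $C$ groups of $D$ boards, each of value at most $\delta$, then the value of the vote is at most

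$$C\delta^D+\big(1-(1-\delta)^D\big)^C.$$

A *test* is a vote over votes over races. A test without a genuine trial has value at least $1/2$.

In the *standard test*, each inner vote has $\rho^2$ groups of $\log\rho$ standard races. Since $\rho\ge64$, its value is at most

$$\rho^2\rho^{-4}+(1-1/\rho)^{\rho^2}\le2/\rho^2.$$

The outer vote has $\rho$ groups of $\rho$ such inner votes. Its value is at most

$$\rho\,(2/\rho^2)^\rho+(2/\rho)^\rho\le2^{-\rho}.$$

The standard test contains $\rho^4\log\rho$ races, so its length is $O(jB^{7j})=O(B^{8j})$.

*Step 4: the clock.* A *tree* of depth $0$ is a single letter. A tree of depth $i+1$ is a bracketed nonempty sequence of trees of depth $i$, and the first positions of these subtrees form a ruler. If all rulers of a tree of depth $i$ have at least $r$ positions, then its length is at least $r^i$. For fixed $i$, the complete $\rho$-ary tree has length $O(\rho^i)$.

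A *unit* is a test followed by a tree of depth $8$. A *plain board* is a nonempty sequence of units. On a plain board, the seeker chooses between playing the test of one unit and playing the *clock*.

In the clock, both players write a digit from $\{1,\dots,A\}$ at every position, and the seeker selects one trial in each unit. The hider wins if, in some selected trial, the digits agree on all cells of the accepting configuration that carry a mark of the second kind.

*Step 5: fillers.* A board of the final game is obtained from a plain board by inserting a tree of depth $h$, written with filler letters, after each letter. These trees contribute rulers. They play no part in determining the winner.

It remains to verify the three statements. Write $r=r(w)$. Every active letter is followed by at least $r^h$ fillers, which proves (a). Each unit has at least $r^8$ active letters, so the number $s$ of units is at most $|w|/r^{8+h}$.

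For (b), suppose that $v(w)<1/2$. Then every unit contains a genuine trial. Let the seeker play the clock, select a genuine trial in each unit and write random digits. Among the selected trials take one whose parameter $j$ minimises $\varphi(j)$. Its ruler shows that $r<B^{\lambda(j)}$. As $A^{-\varphi(j)}\le1/2$,

$$v(w)\ge\big(1-A^{-\varphi(j)}\big)^s\ge\exp\big(-2sA^{-\varphi(j)}\big),$$

and (b) follows.

For (c), take $kA^{\varphi(j)}$ units with standard tests, and make all trees complete and $\rho$-ary. All rulers have size $\rho$, and the length is as stated. Each test has value at most $2^{-\rho}\le2^{-k}$. The clock has value at most $(1-A^{-\varphi(j)})^{kA^{\varphi(j)}}\le2^{-k}$. □

## 6 Optimal Memory in the Polynomial Range

The bounds of Propositions 3 and 4 agree up to a constant factor whenever both minima are attained by $r(w)^d$. The next proof arranges this for the boards that determine the optimal memory.

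**Theorem 6.** *Let $f$ be a nondecreasing constructible function on the positive integers with $f(n)\ge n$ and $f(2n)=O(f(n))$. Then some automatic family of finite languages has optimal memory $\Theta(f)$, attained by a recursive learner.*

*The family can be chosen so that a transduced learner attains this bound, provided that there are constants $1\le a\le b$ with*

$$f(n)=\Omega(n^a),\qquad \frac{f(n')}{f(n)}=O\big((n'/n)^b\big)\ \text{ for } n\le n',\qquad \frac1a-\frac1b<\frac13. \tag{2}$$

**Proof.** For the second statement put $\nu=3$. For the first put $\nu=1$ and $a=1$; the doubling condition provides a $b\ge1$ satisfying the middle part of (2). In both cases $1/a-1/\nu<1/b$. So there are integers $h\ge0$ and $d\ge1$ with

$$\frac1a-\frac1\nu<\frac hd\qquad\text{and}\qquad\frac{h+9}d\le\frac1b. \tag{3}$$

*The specification.* For $j\ge1$ put

$$r_j=B^{j-1},\qquad N_j=\min\{n: f(n)\ge r_j^d\},\qquad q_j=\frac{N_j}{j\,r_j^{8+h}}.$$

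Then $N_j\le r_j^d$, and the doubling condition gives $f(N_j)=\Theta(r_j^d)$. For $j\le j'$, the choice of $b$ and (3) give

$$N_{j'}/N_j=\Omega\big((r_{j'}/r_j)^{d/b}\big)=\Omega\big((r_{j'}/r_j)^{9+h}\big).$$

Since $r_{j'}/r_j\ge j'/j$, there is a constant $c>0$ with $q_{j'}\ge c\,q_j$ for all $j\le j'$. In particular $q_j\ge c\,q_1=c$.

Let $A=B^d$, $J=\{2,3,\dots\}$ and $\lambda(j)=j$. Let $\varphi(j)$ be the least positive integer with $A^{\varphi(j)}\ge q_j$. Then $\varphi(j)\le j$ and $A^{\varphi(j)}=\Theta(q_j)$. Binary search finds $N_j$ in space $O(j)$ and time polynomial in $j$, so these data come from a specification. Let $G$ be the game of Proposition 5, and consider $\mathcal L(G,d)$.

*Lower bound.* For large $j$, apply Proposition 5(c) with $k=12dj\le r_j$. It gives a board with $r(w)=r_j$, with $1/v(w)\ge r_j^{2d}$, and of length

$$O(j\,r_j^{8+h}q_j)=O(N_j)=O(r_j^d).$$

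By Proposition 3, every learner satisfies $\mu(CN_j)=\Omega(r_j^d)$, where $C$ is a fixed integer. Given a large $n$, take the largest $j$ with $CN_j\le n$. Then $f(n)\le f(CN_{j+1})=O(r_j^d)$. Hence $\mu(n)=\Omega(f(n))$.

*Upper bound.* By Proposition 4, it suffices to prove

$$\min\{r(w)^d,\ m(w)^\nu/v(w)\}=O(f(n))$$

for every board $w$ of length $n$. Choose $j$ with $r_j\le r(w)<r_{j+1}$, and let $\epsilon\in(0,1)$ be a constant to be fixed below.

If $n\ge\epsilon N_j$, then $r(w)^d=O(f(N_j))=O(f(n))$.

Suppose that $n<\epsilon N_j$. Then $r(w)^d>f(n)=\Omega(n^a)$. Put $\eta=a-\nu+\nu ah/d$, which is positive by (3). Proposition 5(a) gives

$$m(w)^\nu=O\big(n^{\nu-\nu ah/d}\big)=O(n^{a-\eta}). \tag{4}$$

If $v(w)\ge1/2$, this proves the claim. Otherwise Proposition 5(b) supplies a $j'$ with $r(w)<B^{j'}$. Thus $j'\ge j$ and $A^{\varphi(j')}\ge c\,q_j$. It follows that

$$\ln\frac1{v(w)}\le\frac{2n}{r_j^{8+h}\,c\,q_j}=\frac{2jn}{cN_j}\le\frac{2\epsilon}c\,(1+\ln n),$$

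where the last step uses $B^{j-1}\le n$. Fix $\epsilon$ so that $2\epsilon/c\le\eta$. Then $1/v(w)=O(n^\eta)$, and (4) gives $m(w)^\nu/v(w)=O(n^a)=O(f(n))$. □

If $f$ satisfies the first sentence of the theorem and $f(n)\ge n^3$, then (2) holds with $a=3$ and a sufficiently large $b$. It also holds if $f(n)=\Theta(n^\alpha(\log n)^\beta)$, since $a$ and $b$ can then be taken close to $\alpha$. So even a factor of $\log n$ in memory increases the class of automatic families that transducers can learn.

## 7 Between Polynomial and Exponential Memory

Call $s(w)=-\log v(w)$ the *strength* of a board, and let $\hat s(n)$ be the largest strength of a board of length at most $n$. If $G$ has no rulers, then Propositions 3 and 4 show that $\mathcal L(G,1)$ has a transduced learner with memory $O(n^32^{\hat s(n)})$, while every learner satisfies $\mu(n)+1=\Omega(2^{\hat s(n)}/n)$. Hence

$$\hat s(n)/\log n\to\infty\quad\text{implies that the optimal memory is } 2^{\Theta(\hat s(n))}. \tag{5}$$

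Take the game of Proposition 5 with $h=0$ and give the seeker one more option: choose a ruler and guess a bit written by the hider at each of its positions. This option has value $2^{-r(w)}$. Regard the result as a game $G^*$ without rulers. Its strength is the minimum of $r(w)$ and the old strength. Parts (b) and (c) of Proposition 5 therefore give the following.

(b\*) If a board of $G^*$ has strength $s>1$, then there is a $j\in J$ with $s<B^{\lambda(j)}$ and $|w|\ge s^9A^{\varphi(j)}/3$.

(c\*) For each $j\in J$, some board of $G^*$ has strength at least $B^{\lambda(j)-1}$ and length $O(B^{9j}A^{\varphi(j)})$.

For (b\*) one uses $r(w)\ge s$ and $(\ln2)/2>1/3$. For (c\*) one takes $k=\rho$.

**Theorem 7.** *Let $g$ be nondecreasing and constructible, with $g(n)/\log n\to\infty$ and $g(n^2)=O(g(n))$. Then some automatic family of finite languages has optimal memory $2^{\Theta(g(n))}$, attained by a transduced learner.*

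**Proof.** Let $A=2$, $\varphi(j)=j$ and $\lambda(j)=\lceil\log_Bg(2^j)\rceil$. The function $g(2^j)$ is unbounded and polynomially bounded in $j$. So $2\le\lambda(j)\le j$ for all $j$ from some point on; let $J$ consist of these $j$.

If a board of $G^*$ has length $n$ and strength $s\ge2$, then (b\*) gives a $j$ with $2^j\le n$ and $s=O(g(2^j))$. Thus $\hat s(n)=O(g(n))$.

The board in (c\*) has length $O(2^{55j})$ and strength $\Omega(g(2^j))$. For large $n$, take $j=\lfloor(\log n)/64\rfloor$. This board then has length at most $n$. Moreover $n\le(2^j)^{128}$, so $g(n)=O(g(2^j))$. Hence $\hat s(n)=\Theta(g(n))$, and (5) applies. □

Say that a game without rulers has *degree* $\gamma\in[1,\infty)$ if $s(w)=O(|w|^{1/\gamma})$ and, for every real $k\ge1$, some board of length $O(k^\gamma)$ has strength at least $k$. Guessing one bit at every position is a game of degree $1$. Assign degree $\infty$ to the game with a single board on which one bit has to be guessed, and put $1/\infty=0$.

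The games $G^*$ spend too much room on verification to have small degree. The following operation makes up for this.

**Proposition 8.** *If there are games of degrees $\zeta$ and $\beta$, where $1\le\zeta\le\beta\le\infty$ and $\zeta$ is finite, then there is a game of degree $\gamma=1+\zeta-\zeta/\beta$.*

**Proof.** The new boards are the sequences $u_1z_1\dots u_tz_t$ with $t\ge1$, written with separators. The $u_i$ are boards of the game of degree $\beta$, and the $z_i$ are boards of the game of degree $\zeta$. The seeker chooses either to play one $z_i$ or to play all $u_i$, in which case all of them must be won. The strength is

$$\min\Big\{\sum_is(u_i),\ \min_is(z_i)\Big\}.$$

Suppose that a board of length $n$ has strength $k\ge1$. Each $z_i$ has length $\Omega(k^\zeta)$, so $t=O(n/k^\zeta)$. By concavity,

$$k\le\sum_is(u_i)=O\big(t^{1-1/\beta}n^{1/\beta}\big)=O\big(n\,k^{-\zeta+\zeta/\beta}\big).$$

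Thus $k^\gamma=O(n)$.

Conversely, let $k\ge1$. Choose $u$ of strength at least $k^{\zeta/\beta}$ and $z$ of strength at least $k$, both of length $O(k^\zeta)$. Repeating $uz$ exactly $\lceil k^{1-\zeta/\beta}\rceil$ times gives strength at least $k$ and length $O(k^\gamma)$. □

A real is *polynomial time computable* if it can be approximated within $2^{-t}$ in time polynomial in $t$. These reals form a field.

**Theorem 9.** *For every polynomial time computable $\alpha\in(0,1]$, some automatic family of finite languages has optimal memory $2^{\Theta(n^\alpha)}$, attained by a transduced learner.*

**Proof.** By (5), it suffices to find a game of degree $\gamma=1/\alpha$. There are four cases.

*$\gamma$ is rational.* Write $\gamma=1+p/q$ and use induction on $p+q$. Degree $1$ is available. If $p\ge q$, apply Proposition 8 with $\zeta=1+(p-q)/q$ and $\beta=\infty$. If $0<p<q$, apply it with $\zeta=1$ and $\beta=1+p/(q-p)$.

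*$\gamma\ge9$.* Let $J=\{2,3,\dots\}$, $\lambda(j)=j$ and $A=B^{\lceil\gamma\rceil}$. From $O(\log j)$ digits of $\gamma$, compute an integer $\varphi(j)\in[1,j]$ with $\varphi(j)=j(\gamma-9)/\lceil\gamma\rceil+O(1)$. This is a specification with $A^{\varphi(j)}=\Theta(B^{j(\gamma-9)})$. By (b\*), strength $s>1$ requires length $\Omega(s^\gamma)$. By (c\*), strength $B^{j-1}$ is attained at length $O(B^{j\gamma})$. So $G^*$ has degree $\gamma$.

*$2\le\gamma<9$.* Choose a rational $\zeta>\gamma-1$ so close to $\gamma-1$ that $\beta=\zeta/(\zeta+1-\gamma)$ is at least $\max\{9,\zeta\}$. The first two cases give games of degrees $\zeta$ and $\beta$, and Proposition 8 gives degree $\gamma$.

*$1<\gamma<2$.* Proposition 8 with $\zeta=1$ reduces the task to the degree $\beta=1/(2-\gamma)$. This number satisfies $1/(\beta-1)=1/(\gamma-1)-1$. After finitely many such reductions, the required degree is at least $2$. □

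## 8 Undecidability and the Set of Exponents

Every automatic family of finite languages is learnable. Also, it is decidable whether all members of a given automatic family are finite, as this is a first-order property. Nevertheless, the memory needed for such a family cannot be determined.

**Theorem 10.** *For automatic families of finite languages, given by their automata, the following problems are $\Sigma^0_2$-complete.*

(a) *For any fixed rational $q\ge1$: does the family have a transduced learner with memory $O(n^q)$?*

(b) *Does the family have a transduced learner with polynomial memory?*

*Both problems remain $\Sigma^0_2$-hard if recursive or arbitrary learners are allowed.*

**Proof.** Call a triple $(T,c,q)$ *valid* if the transducer $T$, given with an initial memory, computes a total function and learns the family with memory at most $cn^q+c$. Here $c$ is an integer and $q\ge1$ is rational. It is first shown that validity is $\Pi^0_1$, uniformly in the family.

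For fixed inputs, the possible values of each output of $T$ form an effectively regular set. So one can decide whether the output exists and is unique. Totality, functionality and the memory bound are therefore $\Pi^0_1$ conditions.

For a fixed member $L$, explore the graph of reachable pairs consisting of a memory content and the subset of $L$ seen so far. This exploration either finds a violation of the preceding conditions or ends with a finite graph. In the latter case, $T$ learns $L$ if and only if, within each strongly connected component whose subset is $L$, all transitions output one and the same index of $L$. This is decidable. Hence validity is $\Pi^0_1$, and both problems are $\Sigma^0_2$.

For hardness, let $J_i$ be the set of $j\ge2$ such that the $i$-th Turing machine, started on the empty tape, is in a designated state at step $j$. Finiteness of $J_i$ is $\Sigma^0_2$-complete. A specification can test whether $j\in J_i$, so any specification can be effectively restricted to $J_i$.

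For (a), let $a=q$ and choose a rational $b>a$ with $1/a-1/b<1/3$. Carry out the construction of Theorem 6 with $\nu=3$ and $f(n)=2^{\lceil b\lceil\log n\rceil\rceil}$, but restrict the specification to $J_i$.

If $J_i$ is infinite, the lower bound argument gives $\mu(CN_j)=\Omega(N_j^b)$ along $J_i$. So no learner has memory $O(n^q)$. If $J_i$ is finite, Proposition 5(b) shows that $v(w)\ge1/2$ whenever $r(w)$ exceeds a constant. For such a board of length $n$, either $r(w)^d\le n^a$, or the calculation (4) gives $m(w)^3=O(n^a)$. By Proposition 4 there is a transduced learner with memory $O(n^q)$.

For (b), take $G^*$ with $J=J_i$, $\lambda(j)=j$, $\varphi(j)=1$ and $A=2$. If $J_i$ is finite, the strength is bounded by (b\*), so a transduced learner with memory $O(n^3)$ exists. If $J_i$ is infinite, then (c\*) and Proposition 3 show that every learner needs memory at least $2^{\epsilon n^{1/9}}$ for some $\epsilon>0$ and infinitely many $n$. □

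Define the *memory exponent* of a family as the infimum of all rationals $q\ge1$ for which it has a transduced learner with memory $O(n^q)$.

**Theorem 11.** *A real $\alpha\ge1$ is the memory exponent of an automatic family of finite languages if and only if it is the upper limit of a recursive sequence of rationals. In that case the family can be chosen so that allowing arbitrary learners does not change its exponent.*

**Proof.** Let a family have finite exponent $\alpha$. Enumerate all triples $(T,c,q)$ from the preceding proof, starting with a valid one. Let $\alpha_N$ be the least $q$ in a valid triple among the first $N$. The sequence $\alpha_N$ is nonincreasing and converges to $\alpha$.

The invalid triples can be recursively enumerated. For each $N$, output the least $q$ among the first $N$ triples not yet found invalid, and output it again whenever it changes. Dovetail these procedures. Each $N$ contributes finitely many values, the largest of which is $\alpha_N$. The resulting recursive sequence has upper limit $\alpha$.

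For the converse, the case $\alpha=1$ follows from Theorem 6 with $f(n)=n$. Let $\alpha>1$ be the upper limit of a recursive sequence of rationals. Choose dyadic rationals $1\le a<\alpha<b$ with $1/a-1/b<1/3$. After rounding and truncating the sequence, one may assume that its members $\theta_1,\theta_2,\dots$ are dyadic and lie in $[a,b]$.

Take a Turing machine that prints $\theta_i$ in binary, finishing at a time $t_i$, and that waits long enough to ensure $t_{i+1}\ge(i+1)t_i$. Let $\beta_t$ be the last value completely printed within $t$ steps, or $a$ if there is none. Put

$$f(n)=2^{\lceil\beta_1+\beta_2+\dots+\beta_{\lceil\log n\rceil}\rceil}.$$

Computing $f(n)$ requires only $\lceil\log n\rceil$ steps of the machine, so $f$ is constructible. As all $\beta_t$ lie in $[a,b]$, the function $f$ satisfies all assumptions of Theorem 6, including (2). That theorem gives a family whose exponent, for transduced and for arbitrary learners, is

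$$\limsup_{n\to\infty}\frac{\log f(n)}{\log n}=\limsup_{t\to\infty}\frac{\beta_1+\dots+\beta_t}t.$$

This upper limit is at most $\limsup_t\beta_t=\alpha$. At $t=t_{i+1}-1$, the average differs from $\theta_i$ by $O(1/i)$. So the upper limit equals $\alpha$. □

In particular, an automatic family can have a memory exponent that is not a computable real.

## 9 Conclusion and Open Problems

The memory needed to learn an automatic family does not follow the growth dichotomy of regular languages. Every constructible function in the polynomial range covered by Theorem 6 is an optimal bound, and so are many functions between polynomial and exponential growth. These bounds reflect the information that a learner must retain, since they apply regardless of its computing power. For families of finite languages, the exponents achieved by transduced learners are exactly those that effectiveness permits.

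The constructions do not reach the range just below exponential memory, and the transduced learners in the polynomial range need condition (2). The necessity part of Theorem 11 uses the finiteness of the languages.

**Open Problem 12.** *The following questions are left open.*

(a) *If an automatic family can be learnt with memory $2^{o(n)}$, can it be learnt with memory $2^{O(n^\alpha)}$ for some $\alpha<1$?*

(b) *Can condition (2) be removed from the statement about transduced learners in Theorem 6?*

(c) *Do automatic families containing infinite languages have further finite memory exponents?*
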